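# Performance of Principal Component Regression at the End of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether principal component regression forecasts the next observation consistently whenever it is consistent in sample and on independent data. Suppose that the leading eigenvalues of the covariance matrix of $p$ predictors are of order $p^\alpha$ and that the idiosyncratic component has a bounded spectral density. With $T$ observations, the fit is consistent when $p^{1-\alpha}/T\to0$. We show that the forecast is guaranteed to be consistent if and only if $p^{1-\alpha}\log (T)/T\to0$. Between the two thresholds it can approach the negative of the best linear forecast, and its risk can diverge. We find the worst-case excess risk, including its constant. The proof represents the forecast by an orthogonal polynomial on the unit circle. It also determines, to leading order, the growth exponent in Steklov's problem for nearly constant weights.

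## 1 Introduction

Principal component regression (PCR) has been a standard way to forecast with many predictors since Stock and Watson (2002). Much of its theory concerns errors averaged over the sample, or errors on an independent observation. A forecaster uses the fitted rule at one particular date, the first after the sample ends. This paper determines how much worse PCR can be at that date.

Let $\mathcal D_T=\{(Y_t,X_t)\}_{t=1}^T$ be a sample from a zero-mean stationary process with $X_t\in\mathbb R^p$. Stack the observations in $\mathbf Y$ and $\mathbf X$, and let $(\hat\lambda_k,\hat v_k)$ be the eigenpairs of $\mathbf X'\mathbf X/T$ in decreasing order. With $K$ components, the PCR coefficient and forecast are
$$
\hat\theta=\sum_{k=1}^K\frac{\hat v_k\hat v_k'}{\hat\lambda_k}\,\frac{\mathbf X'\mathbf Y}{T},\qquad \hat Y_{T+1}=\hat\theta'X_{T+1}.
$$
Brownlees, Guðmundsson and Wang (2024) compare
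$$
R=\mathbb E[(Y_{T+1}-\hat Y_{T+1})^2\mid\mathcal D_T]\qquad\text{with}\qquad R^*=\min_\theta\mathbb E(Y_t-\theta'X_t)^2
$$
when the leading eigenvalues of $\Sigma=\mathbb E X_tX_t'$ grow like $p^\alpha$. Along with mixing, their oracle inequality assumes
$$
\mathbb E[X_{T+1}X_{T+1}'\mid\mathcal D_T]=\Sigma. \tag{1}
$$
This allows date $T+1$ to be treated as an independent draw. For Gaussian predictors, it excludes any correlation between $X_{T+1}$ and the predictors in the sample.

We drop mixing and (1), and ask whether a consistent fit still gives a consistent forecast. The answer depends on
$$
\delta=p^{1-\alpha}/T .
$$
The fit is consistent when $\delta\to0$, but the forecast needs $\delta\log T\to0$. For one component and a signal of unit variance, the worst-case excess risk is $\Psi(\delta\log T)^2$ up to a remainder that we bound. The function $\Psi$ is explicit. It behaves like $\tau/(2\pi)$ near zero and like $e^{\tau/\pi^2}$ at infinity.

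Three lines of work are closest to ours. The first concerns weak factors. The condition $\delta\to0$ appears in Bai and Ng (2023). When it fails, PCR is biased even with serially independent errors (Giglio, Xiu and Zhang, 2023; Zhao, 2026). Onatski (2012) describes the inconsistency of principal components when the leading eigenvalues are bounded. Boot and Keijsers (2025) bound the forecast error under absolutely summable idiosyncratic autocorrelations. Their bound vanishes only if $\alpha>1/3$ and $p^{3(1-\alpha)/2}/T\to0$. We allow every $\alpha>0$, do not require summability, and obtain a condition that is necessary as well as sufficient.

The second concerns exact risk calculations. Green and Romanov (2025) treat PCR with independent observations and $p$ proportional to $T$. Atanasov, Zavatone-Veth and Pehlevan (2024) treat ridge regression in that regime and allow the test point to be correlated with the sample. They find that a nearby test point makes performance look better. In our examples, proximity to the sample makes a consistent fit fail.

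The third concerns Steklov's problem: how large can an orthonormal polynomial of degree $T$ be if its weight is bounded away from zero? Rakhmanov (1979) showed that such polynomials need not be bounded. Aptekarev, Denisov and Tulyakov (2016) found the sharp order $\sqrt T$. For weights within $\delta$ of a constant, Denisov (2018) showed that the maximal growth lies between $T^{c\delta}$ and $T^{C\delta}$, with an upper bound based on an argument of Nazarov. Our Proposition 2 gives the exponent $\delta/\pi^2+O(\delta^2)$ and describes the whole set of attainable values. To our knowledge both are new.

Section 2 gives the assumptions. Section 3 states the upper bound, a matching lower bound and an example of sign reversal. Section 4 derives the upper bound from two propositions. Section 5 treats heavy tails and Section 6 concludes. The appendix contains the other proofs.

## 2 Notation, Preliminaries and Assumptions

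We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L_2}$ for the root mean square of a random variable. A prime denotes transposition without conjugation, and $L$ is the lag operator. We identify a frequency $\omega$ with the point $w=e^{i\omega}$. We put $dm=d\omega/(2\pi)$ and write $\|f\|_q$ for the norm of $L^q(dm)$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ contain the $K$ largest eigenvalues of $\Sigma$, and let $V$ contain corresponding orthonormal eigenvectors. As in Brownlees et al. (2024), the population principal components and the idiosyncratic component are
$$
P_t=\Lambda^{-1/2}V'X_t,\qquad u_t=(I-VV')X_t .
$$
They satisfy $\mathbb EP_tP_t'=I$ and
$$
X_t'X_s=P_t'\Lambda P_s+u_t'u_s. \tag{2}
$$
The matrices $\mathbf P$ and $\mathbf U$ have rows $P_t'$ and $u_t'$ for $1\le t\le T$. Let $\theta^*$ attain $R^*$, and put $\varepsilon_t=Y_t-\theta^{*\prime}X_t$ and $\vartheta^*=\mathbb EP_tY_t$.

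Fix $K\geq 1$, $C_0\ge2$ and $\tau_0>0$. The constants $c$ and $C$, those implicit in $O(\cdot)$, and the meaning of "$T$ sufficiently large" depend only on these three numbers.

**Assumption 1 (Distribution).** *We have $\mathbb EY_t^2\le C_0$. The process $\{u_t\}$ is Gaussian and independent of $\{(Y_t,P_t)\}$.*

It follows that $\theta^{*\prime}X_t=\vartheta^{*\prime}P_t$ and $\|\vartheta^*\|^2\le C_0$, so PCR has no approximation error. The target and the components need only second moments. Section 5 removes Gaussianity and independence when $\alpha>1/2$.

**Assumption 2 (Dependence).** *(i) We have $\mathbb Eu_{t+h}u_t'=\int e^{ih\omega}S(\omega)\,dm$ for a spectral density with $\|S(\omega)\|\le1$. (ii) We have $\mathbb E[\varepsilon_{T+1}X_{T+1}\mid\mathcal D_T]=0$ and $\mathbb E[\varepsilon_{T+1}^2\mid\mathcal D_T]=R^*$.*

Part (i) is the notion of an idiosyncratic process in Forni, Hallin, Lippi and Reichlin (2000), with the bound normalized to one. Part (ii) keeps the two conditions that Brownlees et al. (2024) impose on the prediction error. Its only use is to give
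$$
R-R^*=\mathbb E[(\hat Y_{T+1}-\vartheta^{*\prime}P_{T+1})^2\mid\mathcal D_T]. \tag{3}
$$

**Assumption 3 (Eigenvalues).** *We have $p>K$ and $p^\alpha\le\lambda_K\le\lambda_1\le C_0p^\alpha$ for some $\alpha\in(0,1]$.*

Define the aggregate idiosyncratic spectrum and the noise-to-signal ratio of component $k$ by
$$
g(\omega)=\frac{\operatorname{tr}S(\omega)}{T},\qquad \delta_k=\frac{\|g\|_\infty}{\lambda_k}\le\delta .
$$

**Assumption 4 (Dimensions).** *(i) The number $\kappa$ satisfies $4(\delta+p^{-\alpha})\le\kappa\le1/16$. (ii) We have $\delta_K\log T\le\tau_0$.*

The number $\kappa$ may depend on $T$ and serves as a tolerance for sample moments. Let $\mathcal E_\kappa$ be the event, determined by $\mathcal D_T$, on which
$$
\Big\|\frac{\mathbf P'\mathbf P}{T}-I\Big\|\le\kappa,\qquad
\Big\|\frac{\mathbf P'\mathbf Y}{T}-\vartheta^*\Big\|\le\kappa,\qquad
\frac{\|\mathbf Y\|^2}{T}\le2C_0,\qquad
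\frac{\|\mathbf U\|^2}{T}\le\kappa\lambda_K .
$$
The first three conditions ask for a law of large numbers in fixed dimension. The fourth fails with probability at most $e^{-(p+T)/6}$. Indeed, the entries of $\mathbf U$ have joint covariance matrix at most $I$, so $\mathbb E\|\mathbf U\|\le\sqrt p+\sqrt T$ by comparison with a standard Gaussian matrix. Gaussian concentration then gives
$$
\mathbb P(\|\mathbf U\|>\sqrt p+\sqrt T+x)\le e^{-x^2/2}. \tag{4}
$$

On $\mathcal E_\kappa$, PCR is accurate both on an independent observation and in sample.

**Lemma 1.** *Under Assumptions 1–3 and 4(i), on $\mathcal E_\kappa$,*
$$
\|\Sigma^{1/2}(\hat\theta-\theta^*)\|+T^{-1/2}\|\mathbf X(\hat\theta-\theta^*)\|\le C\kappa .
$$

## 3 Performance at the End of the Sample

We measure forecast performance on the same event, by
$$
\mathcal R_\kappa=\big(\mathbb E[(R-R^*)\mathbf 1_{\mathcal E_\kappa}]\big)^{1/2}.
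$$
Under (1), Lemma 1 would give $\mathcal R_\kappa\le C\kappa$. Without (1) there is a further term. To state it, let
$$
\mathcal C=\{x+i(v+\sin v):\ |v|\le\pi,\ |x|\le1+\cos v\}
$$
be the convex region of the complex plane between two cycloid arches, and define
$$
\Psi(\tau)=\max_{\zeta\in\mathcal C}\Big|\exp\Big(\frac{\tau\zeta}{2\pi^2}\Big)-1\Big| .
$$
This function is nondecreasing and locally Lipschitz. The largest modulus in $\mathcal C$ is $\pi$ and the largest real part is $2$. Hence
$$
\Psi(\tau)=\frac{\tau}{2\pi}+O(\tau^2)\quad\text{as }\tau\to0,\qquad |\Psi(\tau)-e^{\tau/\pi^2}|\le1\quad\text{for all }\tau\geq0 .
$$

**Theorem 1.** *Under Assumptions 1–4, for $T$ sufficiently large,*
$$
\mathcal R_\kappa\le\sum_{k=1}^K|\vartheta_k^*|\,\Psi(\delta_k\log T)+C\kappa .
$$

The next theorem shows that $\Psi$ cannot be replaced by a smaller function.

**Theorem 2.** *Let $p>K$, let $\kappa\ge T^{-1/2}\log T$ satisfy Assumption 4(i), and let $0<\tau\le\min(\tau_0,\delta\log T)$. For $T$ sufficiently large there is a process satisfying Assumptions 1–4, with $\vartheta^*=(1,0,\dots,0)'$, $\delta_1\log T\le\tau$ and $\mathbb P(\mathcal E_\kappa)\ge1-1/T$, such that*
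$$
\mathcal R_\kappa\ge\Psi(\tau)-C\kappa .
$$

Call a sequence of processes *regular* if it satisfies Assumptions 1–3 and $\mathbb P(\mathcal E_\kappa)\to1$ for every fixed $\kappa>0$.

**Corollary 1.** *Let $p,T\to\infty$ with $p^{1-\alpha}/T\to0$.*

*(i) For every regular sequence, both errors in Lemma 1 tend to zero in probability.*

*(ii) We have $R-R^*\to0$ in probability for every regular sequence if and only if $p^{1-\alpha}\log(T)/T\to0$.*

*(iii) If $p^{1-\alpha}\log(T)/T\to\infty$, then $R\to\infty$ in probability for some regular sequence.*

The extremal process in Theorem 2 has a seasonal component and a rapidly oscillating idiosyncratic spectrum. Inconsistency also occurs in a Gaussian model whose idiosyncratic spectrum is simple and does not depend on $T$.

**Theorem 3.** *Let $K=1$, $\alpha\in(0,1)$, $X_t=(p^{\alpha/2}P_t,u_{2t},\dots,u_{pt})'$ and $Y_t=P_t+\varepsilon_t$, where the following stationary Gaussian processes are independent:*

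- *$P_t$ has unit variance and a uniform spectrum on $\{\omega:T^{-1/2}\le|\omega|-\pi/2\le2T^{-1/2}\}$;*
- *each $u_{it}$ has spectral density $\mathbf 1\{|\omega|\le\pi/2\}$;*
- *$\varepsilon_t$ is standard white noise.*

*Suppose $\delta\log T\to\tau\in(0,\infty)$, and let $\kappa=4(\delta+p^{-\alpha})$. Then $\kappa\to0$, $\mathbb P(\mathcal E_\kappa)\to1$ and*
$$
\mathcal R_\kappa^2\to4\sin^2\big(\tau/(8\pi)\big).
$$
*If $\tau=4\pi^2$, then $\hat Y_{T+1}+\theta^{*\prime}X_{T+1}\to0$ in probability.*

In the last case the fitted values are asymptotically correct at all but a vanishing fraction of the sample dates. The forecast has the correct magnitude and the wrong sign.

We add three comments. First, the bounds are also sharp when $p$ grows polynomially and the forecast is consistent. Take $K=1$, $|\vartheta^*|=1$ and $\kappa=4(\delta+p^{-\alpha})+T^{-1/2}\log T$. Suppose that $p\ge T$, $p^{1-\alpha}/\sqrt T\to\infty$ and $\delta\log T\to0$. Then $\kappa=o(\delta\log T)$, and the supremum of $\mathcal R_\kappa^2$ over the admissible processes is
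$$
(1+o(1))\Big(\frac{p^{1-\alpha}\log T}{2\pi T}\Big)^2 .
$$

Second, the logarithm requires both a persistent component and slowly decaying idiosyncratic autocovariances. We have $\mathcal R_\kappa\le C\kappa$ if the components have spectral densities bounded by $C_0$. For large $T$, the same holds if $\sum_h|\mathbb Eu_{t+h}'u_t|\le C_0p$. Both statements follow from Proposition 1 below, by taking the $\ell^2$ or the $\ell^1$ norm of the coefficients in (5). This explains why the effect does not appear under the usual summability conditions.

Third, these are worst-case statements. The factor $\log(T)/(2\pi)$ is close to one at $T=500$, so they do not suggest that sign reversal is common in samples of that size.

## 4 Proof of Main Result

Let $\Pi$ be the orthogonal projection of $L^2(dm)$ onto the span of $w,\dots,w^T$. For a complex function $b$ with $\|b\|_\infty<1$, let $\Phi[b](w)=1+\sum_{j=1}^T\phi_jw^j$ be the unique solution of
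$$
\Phi=1+\Pi(b\Phi). \tag{5}
$$
If $b$ is real, (5) says that $\Phi$ is orthogonal to $w,\dots,w^T$ under the weight $1-b$. Thus $\Phi$ is the reversed monic orthogonal polynomial of degree $T$ for that weight. If $b$ is also even, $\Phi(L)$ is the prediction-error filter of a process with spectral density $1-b$.

The first proposition shows that PCR passes each population component through such a filter.

**Proposition 1.** *Under Assumptions 1–4, for $T$ sufficiently large,*
$$
\Big\|\Big(\hat Y_{T+1}-\sum_{k=1}^K\vartheta_k^*\,\Phi[g/\lambda_k](L)P_{k,T+1}\Big)\mathbf 1_{\mathcal E_\kappa}\Big\|_{L_2}\le C\kappa .
$$

The second determines what the filter can do at a single frequency. For real $b$, the polynomial $\Phi[b]$ has no zeros in the closed unit disc (Simon, 2005, Theorem 1.7.1). We use the branch of $\log\Phi[b]$ that vanishes at the origin.

**Proposition 2.** *There is an absolute constant $C$ with the following properties. Let $0<d\le1/2$, $T\ge2$ and $\Delta=C(d+d^2\log T)$.*

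*(i) If $0\le b\le d$ and $|w|=1$, then $\log\Phi[b](w)$ is within $\Delta$ of the set $\frac{d\log T}{2\pi^2}\,\mathcal C$.*

*(ii) Every point of this set is within $\Delta$ of $\log\Phi[b](i)$ for some even $b$ with $0\le b\le d$.*

*(iii) If $b=d\,\mathbf 1\{|\omega|\le\pi/2\}$ and $1/T\le x\le1/2$, then $\log\Phi[b](ie^{ix})$ is within $\Delta$ of $\frac{id}{2\pi}\log(1/x)$.*

In particular, among weights with values in $[1-d,1]$, the supremum of the uniform norm of the orthonormal polynomial of degree $T$ is
$$
e^{O(d)}\,T^{\,d/\pi^2+O(d^2)} .
$$
This is the result on Steklov's problem announced in the introduction.

**Proof of Theorem 1.** Each component is stationary with unit variance. Its spectral representation gives $\|f(L)P_{kt}\|_{L_2}\le\|f\|_\infty$ for every polynomial $f$. By (3) and Proposition 1,
$$
\mathcal R_\kappa\le\sum_k|\vartheta_k^*|\,\|\Phi[g/\lambda_k]-1\|_\infty+C\kappa .
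$$
Since $\delta_k\log T\le\tau_0$, Proposition 2(i) bounds the $k$th norm by $\Psi(\delta_k\log T)+C\delta_k$. Finally, $\delta_k\le\kappa$. ∎

## 5 Performance at the End of the Sample for Heavy-tailed Data

When $\alpha>1/2$, four moments suffice, and the idiosyncratic process may depend on the components and the target.

**Assumption 1\* (Distribution).** *We have $\mathbb EY_t^2\le C_0$, $\mathbb Eu_tY_t=0$ and $u_t=\sum_{j\in\mathbb Z}A_j\eta_{t-j}$ for deterministic matrices $A_j$. The coordinates of all the vectors $\eta_t$ are independent, with mean zero, variance one and fourth moments at most $C_0$.*

**Theorem 4.** *Let $\alpha>1/2$ and $\kappa\ge p^{1/2-\alpha}$. Then Lemma 1, Proposition 1 and Theorem 1 hold with Assumption 1\* in place of Assumption 1. The last condition defining $\mathcal E_\kappa$ fails with probability at most $Cp^{1-2\alpha}/\kappa^2$.*

The examples in Theorems 2 and 3 satisfy Assumption 1\*. The threshold in Corollary 1 and the function $\Psi$ are therefore the same for this class.

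## 6 Conclusions

Consistency of PCR in sample and on independent data does not imply consistency of its forecast. Under a bounded idiosyncratic spectrum, the forecast needs a signal that is stronger by a factor of $\log T$, and its worst-case loss is given by $\Psi$.

We have kept $K$ fixed and excluded approximation error. The upper bound is attained by a target that loads on one component. We have not determined the exact worst case for a target that loads on several components of different strengths, nor the rate of divergence in Corollary 1(iii).

## Appendix A: Proofs

Put $G=\mathbf X\mathbf X'/T$ and $W=\mathbf U\mathbf U'/T$. We write $\operatorname{av}$ for the uniform average over the circle $|z|=\lambda_K/2$.

### A.1 Proof of Lemma 1

Work on $\mathcal E_\kappa$. By (2), $G=\mathbf P\Lambda\mathbf P'/T+W$. Thus $K$ eigenvalues of $G$ are at least $(1-\kappa)\lambda_K$, and the others are at most $\kappa\lambda_K$. The average of $(\lambda-z)^{-1}$ is $1/\lambda$ if $\lambda$ lies outside the circle and zero if it lies inside. This gives the usual contour representation
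$$
\hat\theta=\operatorname{av}\ \mathbf X'y_z/T,\qquad y_z=(G-z)^{-1}\mathbf Y .
$$
Put $\beta(z)=\Lambda\mathbf P'y_z/T$. Then
$$
y_z=(z-W)^{-1}(\mathbf P\beta(z)-\mathbf Y). \tag{A.1}
$$
Multiplying by $z\mathbf P'/T$ gives
$$
\Big(\frac{\mathbf P'(I-W/z)^{-1}\mathbf P}{T}-z\Lambda^{-1}\Big)\beta(z)=\frac{\mathbf P'(I-W/z)^{-1}\mathbf Y}{T}.
$$
The first matrix on the left is within $4\kappa\le1/4$ of $I$, and $\|z\Lambda^{-1}\|\le1/2$. The right side is $\vartheta^*+O(\kappa)$. Hence, uniformly on the circle,
$$
\beta_k(z)=\frac{\vartheta_k^*}{1-z/\lambda_k}+O(\kappa). \tag{A.2}
$$
It follows that $\Lambda^{1/2}V'\hat\theta=\operatorname{av}\beta=\vartheta^*+O(\kappa)$.

Next, $(I-VV')\hat\theta=\operatorname{av}\mathbf U'y_z/T$ and $\|y_z\|\le C\sqrt T/\lambda_K$. Therefore
$$
\|(I-VV')\hat\theta\|\le C\sqrt{\kappa/\lambda_K}\le C\kappa,\qquad \|\mathbf U\hat\theta\|=\|\operatorname{av}Wy_z\|\le C\kappa\sqrt T .
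$$
Since $\|\mathbb Eu_tu_t'\|\le1$ and $\|\mathbf P\|^2\le2T$, both claims follow. ∎

### A.2 Proof of Proposition 1

We need two lemmas. Part (ii) of the first adapts Nazarov's argument, as presented in Denisov (2018).

**Lemma A.1.** *(i) If $\|b\|_\infty<1$, then $\|\Phi[b]-1\|_2\le\|b\|_2/(1-\|b\|_\infty)$.*

*(ii) Let $b$ and $\tilde b$ be complex functions bounded in modulus by $4\tau_0/\log T$. For $T$ sufficiently large,*
$$
\|\Phi[b]-\Phi[\tilde b]\|_\infty\le C\log (T)\,\|b-\tilde b\|_\infty,\qquad\|\Phi[b]\|_\infty\le C .
$$

*Proof.* Part (i) follows from $\Phi-1=\Pi b+\Pi(b(\Phi-1))$.

For (ii), M. Riesz's theorem shows that $\Pi$ has norm at most $Aq$ on $L^q$ for $q\ge2$, where $A$ is absolute (Zygmund, 2002, Chapter VII). Let $q$ be the largest even integer not exceeding $\log(T)/(8A\tau_0)$. The maps $f\mapsto\Pi(bf)$ and $f\mapsto\Pi(\tilde bf)$ then have norm at most $1/2$ on $L^q$. In particular, $\|\Phi[\tilde b]\|_q\le2$.

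The difference $D=\Phi[b]-\Phi[\tilde b]$ satisfies
$$
D=\Pi(bD)+\Pi\big((b-\tilde b)\Phi[\tilde b]\big),
$$
so $\|D\|_q\le4Aq\|b-\tilde b\|_\infty$. Cauchy–Schwarz applied to the coefficients of $D^{q/2}$ gives
$$
\|D\|_\infty\le(qT/2+1)^{1/q}\|D\|_q\le C\|D\|_q .
$$
This proves the first bound. The second is the case $\tilde b=0$. ∎

For real numbers $x_1,\dots,x_{T+1}$, let $\mathbf x=(x_1,\dots,x_T)'$ and define
$$
Q=(z-\mathbf U'\mathbf U/T)^{-1},\qquad v=Q\mathbf U'\mathbf x/T,\qquad r_t=x_t+u_t'v,\qquad F_z(x)=r_{T+1}.
$$
The vector $\mathbf r=(r_1,\dots,r_T)'$ satisfies
$$
\mathbf r=(I-W/z)^{-1}\mathbf x,\qquad v=\mathbf U'\mathbf r/(Tz). \tag{A.3}
$$
Given a deterministic polynomial $\Phi=\sum_{j=0}^T\phi_jw^j$ with $\phi_0=1$, put $\tilde u=\Phi(L)u_{T+1}$. The definitions give
$$
F_z(x)-\Phi(L)x_{T+1}=\tilde u'v-\sum_{s=1}^T\phi_{T+1-s}\,r_s \tag{A.4}
$$
and
$$
B_s:=\mathbb Eu_s\tilde u'=\int w^{-(T+1-s)}\,\Phi\,S\,dm. \tag{A.5}
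$$

The second lemma uses Gaussian integration by parts and the Poincaré inequality, a standard combination in random matrix theory (Pastur and Shcherbina, 2011).

**Lemma A.2.** *Let Assumptions 1–3 and 4(i) hold, and fix $z$ on the circle. There is a deterministic function $\bar b$ with $\|\bar b\|_\infty\le4\delta_K$ and $\|\bar b-g/z\|_\infty\le C\kappa\delta_K$ such that, for every deterministic $x$ with $\|\mathbf x\|^2\le2T$,*
$$
\big\|\big(F_z(x)-\Phi[\bar b](L)x_{T+1}\big)\mathbf 1\{\|W\|\le\kappa\lambda_K\}\big\|_{L_2}\le C\kappa .
$$

*Proof.* **Step 1: localization.** Let $\mathbf U_+$ have rows $u_1',\dots,u_{T+1}'$, and let $\mathcal B$ be the convex set $\{\|\mathbf U_+\|\le4\sqrt{p+T}\}$. Let $\chi$ be the function of $\|\mathbf U_+\|$ that equals one below $3\sqrt{p+T}$, equals zero above $4\sqrt{p+T}$, and is linear in between. By (4) with $T+1$ rows, $\mathbb P(\chi<1)\le e^{-(p+T)/2}$. Write $\mathbb E_\chi f=\mathbb E[\chi f]/\mathbb E\chi$.

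If $f$ is $\ell$-Lipschitz on $\mathcal B$ in the Frobenius norm, then
$$
\mathbb E_\chi|f-\mathbb E_\chi f|^2\le C\ell^2. \tag{A.6}
$$
To see this, extend the real and imaginary parts of $f$ to $\ell$-Lipschitz functions on the whole space. The entries of $\mathbf U_+$ have covariance matrix at most $I$, so the Gaussian Poincaré inequality bounds each variance by $\ell^2$. Now use that $\mathbb E_\chi f$ minimizes $a\mapsto\mathbb E_\chi|f-a|^2$ and that $\mathbb E\chi\ge1/2$.

On $\mathcal B$, Assumption 4(i) gives $\|W\|\le4\kappa\lambda_K\le\lambda_K/4$. Consequently,
$$
\|Q\|\le\frac4{\lambda_K},\qquad \|Q\|\|\mathbf U_+\|\le C\kappa\sqrt T,\qquad \|v\|\le C\kappa,\qquad \|\mathbf r\|+\|\mathbf U\|\|v\|\le C\sqrt T. \tag{A.7}
$$

**Step 2: fluctuations.** Define
$$
b_U(\omega)=\operatorname{tr}(QS(\omega))/T,\qquad\bar b=\mathbb E_\chi b_U .
$$
On $\mathcal B$ we have $\|Q-I/z\|\le C\kappa/\lambda_K$. Since $|\operatorname{tr}(MS)|\le\|M\|\operatorname{tr}S$ for any matrix $M$, both stated bounds on $\bar b$ follow.

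Differentiation gives
$$
dv=\frac{Q(d\mathbf U'\,\mathbf r+\mathbf U'\,d\mathbf U\,v)}{T},\qquad
db_U=\frac{\operatorname{tr}\big(QSQ(d\mathbf U'\,\mathbf U+\mathbf U'\,d\mathbf U)\big)}{T^2}.
$$
By (A.7) and $\|\mathbf U\|_F\le\sqrt T\|\mathbf U\|$, the functions $F_z(x)$ and $b_U(\omega)$ have Lipschitz constants at most $C\kappa$ and $C\kappa/T$ on $\mathcal B$. Thus (A.6) yields
$$
\mathbb E_\chi|F_z(x)-\mathbb E_\chi F_z(x)|^2\le C\kappa^2,\qquad \mathbb E_\chi|b_U(\omega)-\bar b(\omega)|^2\le C\kappa^2/T^2. \tag{A.8}
$$

**Step 3: the mean.** Take $\Phi=\Phi[\bar b]$, so that $\|\Phi\|_2\le2$. The Jacobian of $v$ with respect to $u_s$ is $Q(r_sI+u_sv')/T$. Integration by parts gives
$$
\mathbb E_\chi[\tilde u'v]=\mathbb E_\chi\sum_{s=1}^T\frac{\operatorname{tr}(QB_s)}{T}\,r_s+\mathbb E_\chi\frac1T\sum_{s=1}^Tv'B_sQu_s+O(\kappa). \tag{A.9}
$$
The last term comes from differentiating $\chi$. It is at most $Cpe^{-(p+T)/2}$, which is $O(\kappa)$ because $\kappa\ge1/p$.

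By (A.5) and Bessel's inequality, $\sum_s\|B_s'v\|^2\le\|\Phi\|_2^2\|v\|^2$. The second term in (A.9) is therefore bounded in modulus by
$$
C\,\mathbb E_\chi\big[\|v\|\|Q\|\|\mathbf U\|_F\big]/T\le C\kappa^2 .
$$

In the first term, $\operatorname{tr}(QB_s)/T$ is the Fourier coefficient of $b_U\Phi$ at index $T+1-s$. By (5), the same coefficient of $\bar b\Phi$ is $\phi_{T+1-s}$. Bessel's inequality, (A.7) and (A.8) show that replacing the former by the latter costs at most
$$
C\sqrt T\,\mathbb E_\chi\|(b_U-\bar b)\Phi\|_2\le C\kappa/\sqrt T .
$$
Now (A.4) gives $|\mathbb E_\chi F_z(x)-\Phi(L)x_{T+1}|\le C\kappa$. Together with (A.8), this proves the required bound on $\{\chi=1\}$.

Finally, when $\|W\|\le\kappa\lambda_K$ we have $|F_z(x)-\Phi(L)x_{T+1}|\le C(\|u_{T+1}\|+\sqrt T)$. By Cauchy–Schwarz, the event $\{\chi<1\}$ contributes at most $C(p+T)e^{-(p+T)/4}\le C\kappa^2$ to the second moment. ∎

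**Proof of Proposition 1.** On $\mathcal E_\kappa$, equations (2) and (A.1) give
$$
\hat Y_{T+1}=\operatorname{av}\Big[\sum_k\beta_k(z)F_z(P_k)-\frac{u_{T+1}'\mathbf U'(z-W)^{-1}\mathbf Y}{T}\Big].
$$
The last term contains only negative powers of $z$, so its average is zero.

Apply Lemma A.2 conditionally on $\{P_t\}$, with $x_t=P_{kt}$. By Lemma A.1(ii),
$$
\|\Phi[\bar b]-\Phi[g/z]\|_\infty\le C\kappa\delta_K\log T\le C\kappa .
$$
Hence, uniformly on the circle,
$$
\big\|\big(F_z(P_k)-\Phi[g/z](L)P_{k,T+1}\big)\mathbf 1_{\mathcal E_\kappa}\big\|_{L_2}\le C\kappa. \tag{A.10}
$$
Lemma A.1(ii) also gives $\|\Phi[g/z](L)P_{k,T+1}\|_{L_2}\le C$. By (A.2) and Minkowski's inequality, the forecast therefore equals
$$
\sum_k\vartheta_k^*\operatorname{av}\frac{\Phi[g/z](L)P_{k,T+1}}{1-z/\lambda_k}
$$
up to an error of $L_2$ norm $O(\kappa)$ on $\mathcal E_\kappa$.

Iterating (5) expresses $\Phi[g/z]$ as a power series in $1/z$ that converges for $|z|>\|g\|_\infty$. For $j\ge0$, the average of $z^{-j}/(1-z/\lambda_k)$ is $\lambda_k^{-j}$. The $k$th average above is thus $\Phi[g/\lambda_k](L)P_{k,T+1}$. ∎

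### A.3 Proof of Proposition 2

We introduce $b$ one dyadic band at a time, starting next to the evaluation point and moving outwards. In this order, the polynomial is close to one on average over the band being added, however large it has become at the evaluation point.

Multiplying the weight by a positive constant does not change $\Phi$. We may therefore replace the range $0\le b\le d$ by $|b|\le\epsilon$, where
$$
\epsilon=\frac d{2-d}=\frac d2+O(d^2),\qquad\epsilon\le\frac13 .
$$
We also rotate the circle so that the evaluation point is $w=1$. In part (ii), evenness then becomes invariance under $\omega\mapsto\pi-\omega$. All constants in this proof are absolute.

**Step 1: a variation formula.** Let $\sigma^2=\int|\Phi|^2(1-b)\,dm$. This is the minimum of the integral over polynomials of degree at most $T$ with constant term one, so $1-\epsilon\le\sigma^2\le1+\epsilon$.

The Christoffel–Darboux formula (Simon, 2005, Theorem 2.2.7) states that the orthonormal polynomials $\varphi_j$ of the weight satisfy
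$$
\sum_{j=0}^{T-1}\varphi_j(z)\overline{\varphi_j(w)}=\frac{\varphi_T^*(z)\overline{\varphi_T^*(w)}-\varphi_T(z)\overline{\varphi_T(w)}}{1-z\bar w}.
$$
Here $\varphi_T^*=\Phi/\sigma$, and $\varphi_T(w)=w^T\overline{\Phi(w)}/\sigma$ on the circle. Multiplying the formula by $z\bar w$ gives the reproducing kernel of the span of $w,\dots,w^T$. Thus every $f$ in this span satisfies $f(1)=\int f\,\mathcal K\,(1-b)\,dm$, where
$$
\mathcal K(w)=\frac{\Phi(1)\overline{\Phi(w)}-\overline{\Phi(1)}\,w^{-T}\Phi(w)}{\sigma^2(w-1)} .
$$

Let $b$ move along a line segment with derivative $\dot b$. Then $\dot\Phi$ belongs to the span. Differentiating the orthogonality relations gives
$$
\int\dot\Phi\,\bar f\,(1-b)\,dm=\int\dot b\,\Phi\,\bar f\,dm
$$
for every $f$ in the span. Choose $\bar f=\mathcal K$ and divide by $\Phi(1)$ to obtain
$$
\frac{d}{dt}\log\Phi(1)=\frac1{\sigma^2}\int\dot b\;\frac{|\Phi(w)|^2-\xi w^{-T}\Phi(w)^2}{w-1}\,dm,\qquad \xi=\frac{\overline{\Phi(1)}}{\Phi(1)}. \tag{A.11}
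$$
Note that $|\xi|=1$.

**Step 2: the bands.** Put $s_n=2^n/T$ and $N=\lfloor\log_2T\rfloor$, so that $1/2<s_N\le1$. Define
$$
J_0=\{|\omega|\le s_0\},\qquad J_n=\{s_{n-1}<|\omega|\le s_n\}\quad(1\le n\le N).
$$
Let $J_n^+$ be the union of $J_n$ and its image under $\omega\mapsto\pi-\omega$. These sets are disjoint. Let $J_{N+1}^+$ be the rest of the circle.

In stage $n$, as $t$ runs from $0$ to $1$, we use the function that equals $b$ on $J_0^+\cup\dots\cup J_{n-1}^+$, equals $tb$ on $J_n^+$, and vanishes elsewhere. Its support has measure $O(s_n)$. By Lemma A.1(i), throughout stage $n$,
$$
\|\Phi-1\|_2\le C\epsilon\sqrt{s_n}. \tag{A.12}
$$

In stage $0$ the support has $m$-measure at most $1/T$. Hence
$$
\|\Phi-1\|_\infty\le\sqrt T\,\|\Phi-1\|_2\le\epsilon/(1-\epsilon)\le1/2,
$$
and this stage contributes $O(\epsilon)$ to $\log\Phi(1)$. Stage $N+1$ also contributes $O(\epsilon)$, by (A.11), because $|w-1|$ is bounded below on $J_{N+1}^+$.

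Let $1\le n\le N$. On $J_n$ we have $|w-1|\ge cs_n$. By (A.12), replacing $\Phi(w)$ by $1$ in this part of (A.11) costs at most
$$
\frac{C\epsilon}{s_n}\int_{J_n}\big(|\Phi-1|+|\Phi-1|^2\big)\,dm\le C\epsilon^2 .
$$
Replacing $\sigma^2$ by $1$ then costs $O(\epsilon^2)$, and replacing $w-1$ by $i\omega$ costs $O(\epsilon s_n)$. The mirror image of $J_n$ is bounded away from $w=1$ and contributes $O(\epsilon s_n)$. Therefore
$$
\frac d{dt}\log\Phi(1)=I_n(b,\xi)+O(\epsilon^2+\epsilon s_n),\qquad
I_n(b,\xi)=\frac1{2\pi}\int_{J_n}b(\omega)\frac{1-\xi e^{-iT\omega}}{i\omega}\,d\omega. \tag{A.13}
$$

**Step 3: the attainable increments.** Fix $\xi$ with $|\xi|=1$. The set $\mathcal Z_n(\xi)=\{I_n(b,\xi):|b|\le\epsilon\}$ is convex and compact. Its support function in the direction $e^{i\theta}$ is
$$
\frac{\epsilon}{2\pi}\int_{J_n}\frac{|\sin(T\omega+\theta-\arg\xi)-\sin\theta|}{|\omega|}\,d\omega=\frac{\epsilon\log2}{\pi}\,h(\theta)+O(\epsilon2^{-n}),
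$$
where $h(\theta)=\frac1{2\pi}\int_{-\pi}^\pi|\sin x-\sin\theta|\,dx$. The error bound follows by subtracting the mean of the periodic numerator and integrating by parts. Direct integration gives
$$
h(\theta)=\frac2\pi(\cos\theta+\theta\sin\theta)\quad\text{for }|\theta|\le\frac\pi2,\qquad h(\pi-\theta)=h(\theta).
$$

For $|\theta|\le\pi/2$, the support function of $\mathcal C$ is the maximum over $|v|\le\pi$ of
$$
(1+\cos v)\cos\theta+(v+\sin v)\sin\theta .
$$
The derivative in $v$ is $2\cos(v/2)\sin(\theta-v/2)$. The maximum is thus attained at $v=2\theta$ and equals $\pi h(\theta)$. Symmetry gives the other directions.

The Hausdorff distance between compact convex sets equals the uniform distance between their support functions. Consequently, uniformly in $\xi$,
$$
\operatorname{dist}_H\Big(\mathcal Z_n(\xi),\ \frac{\epsilon\log2}{\pi^2}\,\mathcal C\Big)\le C\epsilon2^{-n}. \tag{A.14}
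$$

**Step 4: conclusion.** Integrate (A.13) over each stage and add the results. By (A.14) and convexity, $\log\Phi[b](1)$ is within
$$
C\epsilon+C\sum_{n=1}^N(\epsilon^2+\epsilon s_n+\epsilon2^{-n})\le C(\epsilon+\epsilon^2\log T)
$$
of the set $(N\epsilon\log2/\pi^2)\,\mathcal C$. Since $N\log2=\log T+O(1)$, part (i) follows.

For (ii), fix $\zeta\in\mathcal C$ and construct $b$ recursively. Put $b=0$ on $J_0^+$ and $J_{N+1}^+$. Let $\xi_n$ be the value of $\xi$ at the start of stage $n$, which depends only on the earlier bands. By (A.14), we can choose $b$ on $J_n$ so that
$$
I_n(b,\xi_n)=\frac{\epsilon\log2}{\pi^2}\,\zeta+O(\epsilon2^{-n}).
$$
Extend it to $J_n^+$ by reflection. By (A.13), $\log\Phi(1)$ changes by $O(\epsilon)$ during the stage. Hence $\xi=\xi_n+O(\epsilon)$ and $I_n(b,\xi)=I_n(b,\xi_n)+O(\epsilon^2)$ throughout it. Summing over the stages proves (ii).

For (iii), the centred and rotated function equals $\epsilon$ on $[-1,-x]$ and $-\epsilon$ on $(-x,1]$. Integration by parts bounds the term of $I_n$ containing $e^{-iT\omega}$ by $C\epsilon2^{-n}$. The other terms add up to
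$$
\frac1{2\pi i}\int_{1/T<|\omega|\le s_N}\frac{b(\omega)}{\omega}\,d\omega=\frac{i\epsilon}{\pi}\log\frac{s_N}{x}.
$$
This proves (iii). ∎

### A.4 Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** Let $d=\tau(p-K)/(p\log T)$. By Proposition 2(ii), there is an even $b$ with $0\le b\le d$ such that $\Phi=\Phi[b]$ satisfies
$$
|\Phi(i)-1|=\Psi(d\log T)+O(d)=\Psi(\tau)+O(\kappa).
$$
Take the following processes to be mutually independent:

- $P_{1t}=\sqrt2\cos(\pi t/2+\psi)$, with $\psi$ uniform on $[0,2\pi)$;
- $P_{2t},\dots,P_{Kt}$ and $\varepsilon_t$, standard Gaussian white noises;
- $u_{K+1,t},\dots,u_{pt}$, Gaussian with spectral density $bTp^\alpha/(p-K)$.

This density is at most $\tau/(\delta\log T)\le1$. Define
$$
X_t=(p^{\alpha/2}P_t',u_{K+1,t},\dots,u_{pt})',\qquad Y_t=P_{1t}+\varepsilon_t .
$$
Assumptions 1–4 hold, with $g/\lambda_1=b$.

We have $|\sum_{t\le T}P_{1t}^2-T|\le1$. Given $\psi$, the other sample moments of $(Y_t,P_t)$ are averages of independent sub-exponential variables. Bernstein's inequality and (4) give $\mathbb P(\mathcal E_\kappa^c)\le Ce^{-c\log^2T}\le1/T$.

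The coefficients of $\Phi$ are real. Therefore
$$
D_T:=(\Phi(L)-1)P_{1,T+1}=\sqrt2\,|\Phi(i)-1|\cos\psi_T
$$
for a uniformly distributed angle $\psi_T$. It follows that $\mathbb E[D_T^2\mathbf 1_{\mathcal E_\kappa}]\ge|\Phi(i)-1|^2(1-2/T)$. Proposition 1 and (3) complete the proof. ∎

**Proof of Corollary 1.** For a regular sequence, choose $\kappa\to0$ so slowly that Assumption 4(i) holds and $\mathbb P(\mathcal E_\kappa)\to1$. Lemma 1 gives (i). Theorem 1 and Markov's inequality give sufficiency in (ii).

Suppose that $\delta\log T\ge\tau>0$ along a subsequence. Along it, use the processes of Theorem 2 with $\tau_0=\tau$ and $\kappa\to0$. They form a regular sequence. The variable $D_T$ is determined by $\mathcal D_T$, so (3) and Proposition 1 give
$$
\sqrt{R-R^*}-|D_T|\to0\quad\text{in probability}.
$$
Thus $R-R^*$ converges in distribution to $2\Psi(\tau)^2\cos^2\psi$, which proves necessity.

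If $\delta\log T\to\infty$, this argument applies to every fixed $\tau$. The bound on $\mathbb P(\mathcal E_\kappa^c)$ does not depend on $\tau$, and $\Psi(\tau)\to\infty$. Letting $\tau$ increase sufficiently slowly with $T$ proves (iii). ∎

**Proof of Theorem 3.** Take $\tau_0>\tau$. Since $\delta\log T\to\tau$, the dimension grows at least polynomially in $T$, and $\kappa$ is of order $1/\log T$.

Let $H$ be the spectral density of $P_t$. By Gaussianity,
$$
\operatorname{Var}(\mathbf P'\mathbf P/T)\le2\|H\|_2^2/T=O(T^{-1/2}).
$$
The sample means of $P_t\varepsilon_t$ and $\varepsilon_t^2$ have variance $O(1/T)$. Together with (4), this gives $\mathbb P(\mathcal E_\kappa)\to1$.

Here $g/\lambda_1=\delta_1\mathbf 1\{|\omega|\le\pi/2\}$ and $\delta_1\log T\to\tau$. By Proposition 2(iii), $\Phi=\Phi[g/\lambda_1]$ converges uniformly to $e^{i\tau/(4\pi)}$ on the positive part of the support of $H$. It converges to the conjugate on the negative part. Hence the Gaussian variable $(\Phi(L)-1)P_{T+1}$ has variance tending to
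$$
|e^{i\tau/(4\pi)}-1|^2=4\sin^2\big(\tau/(8\pi)\big).
$$
Its fourth moment is bounded, so restriction to $\mathcal E_\kappa$ does not change the limit. Proposition 1 and (3) give the limit of $\mathcal R_\kappa^2$.

If $\tau=4\pi^2$, then $\Phi\to-1$ uniformly on the support of $H$. Thus $(\Phi(L)+1)P_{T+1}\to0$ in $L_2$, and Proposition 1 gives the last claim. ∎

### A.5 Proof of Theorem 4

The condition $\mathbb Eu_tY_t=0$ gives $\theta^{*\prime}X_t=\vartheta^{*\prime}P_t$. Apart from this identity, the proofs of Lemma 1, Proposition 1 and Theorem 1 use Gaussianity and independence only to establish (A.10). We prove that bound directly.

Take $\Phi=\Phi[g/z]$ and $x_t=P_{kt}$. By (5) and (A.5), $\mathbb E[\tilde u'u_s]/(Tz)=\phi_{T+1-s}$. Equations (A.3) and (A.4) then give
$$
F_z(P_k)-\Phi(L)P_{k,T+1}=\frac1{Tz}\sum_{s=1}^T\big(\tilde u'u_s-\mathbb E\tilde u'u_s\big)r_s .
$$
Stack all the innovations in $\eta$, and write $\tilde u=M\eta$ and $u_s=M_s\eta$. Assumption 2(i) gives $\|M\|\le\|\Phi\|_2\le2$ and $\|M_s\|_F^2\le p$. Independence of the innovations and the bound on their fourth moments imply
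$$
\operatorname{Var}(\tilde u'u_s)\le C\|M'M_s\|_F^2\le Cp .
$$
On $\mathcal E_\kappa$ we have $\|\mathbf r\|\le C\sqrt T$. By Cauchy–Schwarz, the left side of (A.10) is at most $C\sqrt p/\lambda_K\le C\kappa$, as required.

The same variance bound gives $\mathbb E\|W-\mathbb EW\|_F^2\le Cp$. The matrix $\mathbb EW$ is Toeplitz with symbol $g$, so $\|\mathbb EW\|\le\|g\|_\infty\le\kappa\lambda_K/4$. Markov's inequality proves the probability bound. ∎
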